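# HOW MUCH PROSODY DOES IT TAKE TO CHANGE A GRAMMAR?

Claude

*Autonomous unpublished manuscript*

*Abstract: In the Gibbsian model of language acquisition of Collet, Galves and Lopes, a learner who minimizes entropy recovers every regular grammar if the potential is small, but can be led to a larger grammar otherwise. We locate the boundary between these two regimes. For a lexicon of size $N$, the optimal radius in Hölder norm is asymptotic to $4/(\sqrt3\,M_N)$, where $M_N=\max_{x\ge1}x^{N+2-2x}$, whatever the Hölder exponent. In the uniform norm it is asymptotic to $1/(2M_{2N})$. The proof rests on a sharp bound for the Poisson equation of the maximal entropy chain of a directed graph.*

*key words: minimum entropy, language change, Gibbs states, metastability.*
*AMS Subject Classification: 37D35, 05C50, 60J10*

## 1. INTRODUCTION

This paper determines how strong a prosody must be before it can mislead a learner. In mathematical terms, we ask for the smallest potential for which allowing more transitions in a subshift of finite type can lower the entropy of the Gibbs state. This section is informal, and the precise statements are in Section 2.

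In Collet, Galves and Lopes 1995 a grammar is a transition matrix, a prosody is a potential, and a child hears a sample of the resulting Gibbs state. One of their learners selects the grammar of least entropy among those compatible with the sample. They prove that this learner finds the parental grammar for all potentials in some ball around zero. They also prove that a strong potential favouring a periodic orbit can make the learner adopt a larger grammar. The first result models the stability of languages and the second their change. The radius of the ball comes from a continuity argument. The Gibbsian approach to language change was pursued in Cassandro, Collet, Galves and Galves 1999, but we know of no estimate of this radius.

We compute it asymptotically, constant included, as the lexicon grows. It decays faster than exponentially, and the weakest misleading prosody does not act through a periodic orbit. The parental grammar has two registers which almost never communicate. One has slightly less entropy and is slightly favoured by the prosody. New transitions, used mostly from this register, shift weight towards it, and the entropy lost in this way exceeds the entropy they bring.

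The main work is to show that no grammar is more fragile than this one. The closest results come from spectral graph theory. The competition between a large clique and a long path appears in Cioabă and Gregory 2007 and in Tait and Tobin 2018. Liu, Tait and Wang 2026 prove Stanić's conjecture that, among large connected undirected graphs, the adjacency gap is smallest for two cliques joined by a path. Coles and Pavlov 2026 study spectral gaps of primitive matrices, and obtain very small ones from two cliques joined by two disjoint directed paths. Our examples descend from these "double kites". Our general bound has to cover non-symmetric weighted matrices, and it has to control a resolvent in the uniform norm with the exact constant. As a by-product it gives the asymptotically smallest relative distance from the Perron root of a primitive 0-1 matrix to the rest of its spectrum.

Two of our tools are classical. For the link between second derivatives of the Perron root and the Poisson equation, see Deutsch and Neumann 1984. For the reduction of a metastable chain to its trace on a few states, see Beltrán and Landim 2012 and Betz and Le Roux 2016.

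## 2. DEFINITIONS AND RESULTS

Let $\Lambda$ be a lexicon with $N\ge2$ elements, called letters. A *grammar* is a primitive 0-1 matrix $G$ indexed by $\Lambda$, and $L(G)\subset\Lambda^{\mathbb N}$ is its subshift of finite type. The shift is $\sigma$. We write $G<G'$ if $G\le G'$ entrywise and $G\neq G'$.

Let $\operatorname{var}_n\phi$ be the supremum of $|\phi(x)-\phi(y)|$ over sequences with the same first $n$ letters, and let $\operatorname{osc}\phi=\operatorname{var}_0\phi$. We fix $\theta\in(0,1)$ and set

$$\|\phi\|=\|\phi\|_\infty+\sup_{n\ge0}\theta^{-n}\operatorname{var}_n\phi .$$

For $\theta=2^{-\alpha}$ this is the $C^\alpha$ norm for the distance $2^{-\min\{i:\,x_i\ne y_i\}}$. A *potential* is a real function on $\Lambda^{\mathbb N}$ with finite norm. Its pressure on $L(G)$ is $P(\phi,G)$, its Gibbs state is $\mu_\phi^G$, and $h$ denotes entropy.

We use the following facts from Bowen 1975 and Parry and Pollicott 1990.

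- The Gibbs state is the unique invariant measure maximizing $h(\mu)+\mu(\phi)$, and the maximum is the pressure. Entropy is upper semicontinuous.
- The transfer operator has a positive eigenfunction with eigenvalue $e^P$. Its iterates, divided by $e^{nP}$, converge exponentially in norm to a projection on this eigenfunction.
- The pressure is analytic. Its derivative in the direction $f$ is $\mu(f)$. Its second derivative in the directions $f,g$ is $\sum_{n\in\mathbb Z}\operatorname{Cov}_\mu(f,g\circ\sigma^n)$, where $\mu$ is extended to two-sided sequences.

Given a finite sample, the **Minimum Entropy Procedure** returns the grammars minimizing $h(\mu_\phi^G)$ among those which allow the sample. Call $\phi$ **faithful** if, for every $G$ and $\mu_\phi^G$ almost every $x$, the output on $(x_0,\dots,x_{n-1})$ is $\{G\}$ for all large $n$. By the ergodic theorem such a sample eventually displays every transition of $G$. Hence $\phi$ is faithful exactly when

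$$h(\mu_\phi^G)<h(\mu_\phi^{G'})\quad\text{for all } G<G'.\tag{1}$$

Let $r_N$ be the largest $r$ such that every potential with $\|\phi\|<r$ is faithful. Theorem C of Collet, Galves and Lopes 1995 says that $r_N>0$, and their Theorem D implies that $r_N<\infty$. Put

$$M_N=\max_{x\ge1}x^{N+2-2x},\qquad c_*=\frac8{3\sqrt3}.$$

The maximum is attained at a point $x_N\sim N/(2\log N)$, and $\log M_N=N\log N-N\log\log N+O(N)$. The second derivative of $(N+2-2x)\log x$ tends to zero on $[x_N-1,x_N]$. Therefore $k_N=\lfloor x_N\rfloor$ satisfies $k_N^{N+2-2k_N}\sim M_N$.

Our first theorem concerns stability.

**Theorem A.** *Let $\varepsilon>0$. For $N$ large enough, every potential with $\|\phi\|\le M_N^{-2/3}$ and $\operatorname{osc}\phi\le(c_*-\varepsilon)/M_N$ is faithful.*

Just above this level, a prosody of the simplest kind can change a language.

**Theorem B.** *Let $\varepsilon>0$. For $N$ large enough, there are grammars $G<G'$ and a potential $\phi$, depending only on $x_0$, such that $\operatorname{osc}\phi\le(c_*+\varepsilon)/M_N$ and $h(\mu_\phi^{G'})<h(\mu_\phi^G)$.*

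A learner who hears this $G$ almost surely ends up choosing a strictly larger grammar.

We always have $\|\phi\|\ge\frac32\operatorname{osc}\phi$. For a function of $x_0$, equality holds after adding a suitable constant, which does not affect the Gibbs states. The two theorems therefore give the radius.

**Corollary C.** *For every $\theta$, $\ \displaystyle\lim_{N\to\infty}M_N\,r_N=\frac4{\sqrt3}$.*

Theorem A depends on a result about finite Markov chains. Call a stochastic matrix $Q$ on $\Lambda$ *nearly Parry* if

$$Q(a,b)=\frac{B(a,b)\,v(b)}{\lambda\,v(a)},$$

where $\lambda>0$, $v>0$, $0\le B\le1$ entrywise, and the transitions with $B(a,b)\ge1-N^{-2}$ form a strongly connected graph on $\Lambda$. We call these transitions *strong*. The maximal entropy chain of any grammar is an example. Let $\pi$ be the stationary law of $Q$. For $g:\Lambda\to\mathbb R$, let $Dg$ be the solution $f$ of the Poisson equation

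$$f-Qf=g-\pi(g),\qquad\pi(f)=0 .$$

**Theorem D.** *Uniformly over nearly Parry matrices and functions $g$, as $N\to\infty$,*

$$\|Dg\|_\infty\le\Big(\frac{3\sqrt3}{16}+o(1)\Big)M_N\operatorname{osc}g,\qquad \operatorname{osc}Dg\le\Big(\frac12+o(1)\Big)M_N\operatorname{osc}g .$$

*Moreover, the minimum of $|1-\lambda'/\lambda|$, where $\lambda$ is the Perron root of a grammar and $\lambda'$ is another of its eigenvalues, is asymptotic to $2/M_N$.*

The last theorem shows that some regularity is needed in Theorem A. Without it, the threshold is roughly squared. Let

$$\Delta_N=\min_{G<G'}\big(h_{\rm top}(G')-h_{\rm top}(G)\big).$$

**Theorem E.** *The largest $r$ such that every potential with $\|\phi\|_\infty<r$ is faithful equals $\Delta_N/2$. Moreover $\Delta_N\sim1/M_{2N}$.*

Below we write $M=M_N$, and $N$ is large unless stated otherwise.

## 3. PROOF OF THEOREM A

We switch on one new transition gradually and differentiate the entropy. Three lemmas reduce the sign of the derivative to Theorem D, whose proof is independent of this section. Here the constants $C$ and the symbols $O$ and $o$ depend only on $\theta$, and $\delta=M^{-2/3}$.

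Let $A$ be a matrix with entries in $[0,1]$ such that $A\ge G$ for some grammar $G$. Let $\|\phi\|=O(\delta)$. On the subshift allowed by $A$, let $\mu$ be the Gibbs state of $\phi+\log A(x_0,x_1)$, with pressure $P$ and eigenfunction $\psi$. The normalized transfer operator is

$$\mathcal Lf(x)=\sum_aJ(ax)f(ax),\qquad J(ax)=A(a,x_0)\,e^{\phi(ax)-P}\,\frac{\psi(ax)}{\psi(x)},$$

where the sum runs over the letters with $A(a,x_0)>0$. It satisfies $\mathcal L1=1$ and preserves $\mu$. We compare it with the matrix $Q(b,a)=\mu[ab]/\mu[b]$, whose stationary law is $\pi(b)=\mu[b]$. Functions on $\Lambda$ are identified with functions of $x_0$. Put $|f|_*=\sup_{n\ge1}\theta^{-n}\operatorname{var}_nf$.

**Lemma 1.** *The matrix $Q$ is nearly Parry. For Hölder $f$, for $g:\Lambda\to\mathbb R$ and for $i\ge0$,*

$$|\mathcal Lf|_*\le\theta|f|_*+C\delta\|f\|_\infty,\tag{2}$$

$$\|\mathcal L^ig-Q^ig\|_\infty\le C\delta\sqrt i\,\|g\|_\infty.\tag{3}$$

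**Proof.** Let $x$ and $y$ share their first $n\ge1$ letters. Apply an iterate of the unnormalized operator to $1$, and evaluate at $x$ and at $y$. The two sums run over the same words and have the same factors $A$. Passing to the limit gives

$$\operatorname{var}_n\log\psi\le\sum_{m>n}\operatorname{var}_m\phi\le C\delta\theta^n .$$

Hence $J(ax)=J(ay)e^{O(\delta\theta^n)}$, which gives (2).

Since $Q(b,a)$ is the mean of $J(ax)$ over $x\in[b]$, we also have $J(ax)=Q(x_0,a)e^{O(\delta)}$. If $v(a)$ is any value of $\psi$ on $[a]$, then

$$Q(b,a)=A(a,b)\,e^{O(\delta)}\,\frac{v(a)}{e^Pv(b)}.$$

Taking $\lambda=e^{P-C\delta}$ gives a matrix $B$ with $e^{-2C\delta}A^T\le B\le A^T$. So $Q$ is nearly Parry.

Finally, prefix $i$ letters to $x$ one at a time, with probabilities $J$. The expectation of $g$ at the last letter added is $\mathcal L^ig(x)$. With probabilities $Q$ it is $Q^ig(x_0)$. The relative entropy of a single step is at most $\sum_a(J-Q)^2/Q\le C\delta^2$. By the chain rule, that of $i$ steps is at most $C\delta^2i$. Pinsker's inequality gives (3). ∎

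Write $\Sigma_m\phi=\sum_{j<m}\phi\circ\sigma^j$, $\ \bar\phi=\phi-\mu(\phi)$ and $F=\sum_{i\ge0}\mathcal L^i\bar\phi$.

**Lemma 2.** *Let $0\le\omega\le c_*/M$, and suppose that $\operatorname{osc}\Sigma_m\phi\le m\omega+O(\delta)$ for all $m$. Then*

$$\|F\|_\infty\le\frac{M\omega}{2c_*}+o(1).$$

**Proof.** We first replace $\bar\phi$ by a smoother function. Take $m=\lceil\sqrt M\rceil$ and set

$$\xi=\mathcal L^m\Big(\frac1m\Sigma_m\bar\phi\Big)=\frac1m\sum_{i=1}^m\mathcal L^i\bar\phi,\qquad\eta=\mathcal L^m\xi .$$

By the first expression for $\xi$, both functions have mean zero and oscillation at most $\omega+o(1/M)$. By the second and (2), $|\xi|_*\le C\delta$. Iterating (2) again gives $|\eta|_*\le C\delta\theta^m+C\delta/M=O(\delta/M)$.

The function $\Phi=\sum_{i\ge0}\mathcal L^i\eta$ satisfies $\|F-\Phi\|_\infty\le2m\|\bar\phi\|_\infty=o(1)$, so it is enough to bound $\Phi$. It has finite norm and mean zero, and $\Phi=\eta+\mathcal L\Phi$. By (2), $|\Phi|_*\le C\delta(1+\|\Phi\|_\infty)$.

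Let $\eta_0$ and $\Phi_0$ be the conditional expectations of $\eta$ and $\Phi$ given $x_0$. They are within $|\eta|_*$ of $\eta$ and within $|\Phi|_*$ of $\Phi$, respectively. Put $f=D\eta_0$. Since $3\sqrt3/16=1/(2c_*)$, Theorem D gives

$$\|f\|_\infty\le\frac{M\omega}{2c_*}+o(1).$$

Let $n=\lceil NM\rceil$, so that $\delta n^{3/2}/M\to0$ and $\delta\sqrt n\to0$. For $i<n$, apply (3) to each term of $\Phi=\sum_{j<i}\mathcal L^j\eta+\mathcal L^i\Phi$. As $\sum_{j<i}Q^j\eta_0=f-Q^if$, we obtain

$$\Phi=f+Q^i(\Phi_0-f)+o(1+\|\Phi\|_\infty).$$

Now average over $0\le i<n$. If $\pi(g)=0$, then $\frac1n\sum_{i<n}Q^ig=\frac1n(I-Q^n)Dg$, which is $O(\|g\|_\infty/N)$ by Theorem D. Thus $\|\Phi-f\|_\infty=o(1+\|\Phi\|_\infty)$, and the lemma follows. ∎

**Lemma 3.** *If $\|\phi\|\le\delta$ and $\operatorname{osc}\phi\le c_*/M$, then for every allowed cylinder $E=[ab]$,*

$$\sum_{n\in\mathbb Z}\operatorname{Cov}_\mu(1_E,\phi\circ\sigma^n)\le\mu(E)\Big(\frac{M\operatorname{osc}\phi}{c_*}+o(1)\Big).$$

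**Proof.** The terms with $n\le0$ add up to $\mu(1_EF)$. For the others we reverse time, using Sinai's cohomology argument.

Approximating $\phi$ by functions of finitely many letters, write $\phi=\sum_{m\ge0}\phi_m(x_0,\dots,x_m)$ with $\|\phi_m\|_\infty\le\delta\theta^m$. Then $\tilde\phi=\sum_m\phi_m(x_m,\dots,x_0)$ has norm $O(\delta)$. On two-sided sequences, with $(\iota x)_n=x_{-n}$,

$$\phi-\tilde\phi\circ\iota=\zeta\circ\sigma-\zeta,\qquad\zeta=\sum_{m\ge1}\sum_{j=1}^m\phi_m\circ\sigma^{-j}=O(\delta).$$

In particular $\operatorname{osc}\Sigma_m\tilde\phi\le m\operatorname{osc}\phi+O(\delta)$. By the variational principle, $\tilde\mu=\iota_*\mu$ is the Gibbs state defined by $\tilde\phi$ and $A^T$. Let $\tilde F$ be the corresponding function. The coboundary telescopes, so the terms with $n\ge1$ add up to $\tilde\mu(1_{[ba]}\tilde F)+O(\delta)\mu(E)$. Since $\tilde\mu[ba]=\mu(E)$, it remains to apply Lemma 2 to $F$ and $\tilde F$, with $\omega=\operatorname{osc}\phi$. ∎

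We can now prove Theorem A. A 0-1 matrix above a grammar is a grammar, so it suffices to check (1) when $G'$ has exactly one transition $(a,b)$ more than $G$. Let $E=[ab]$. For $s\le0$, let $\mu_s$ be the Gibbs state of $\phi+s1_E$ on $L(G')$, and put

$$\mathcal H(s)=P(\phi+s1_E,G')-\mu_s(\phi).$$

Then $\mathcal H(0)=h(\mu_\phi^{G'})$. Apply Lemma 3 to the matrix $A$ obtained from $G$ by setting $A(a,b)=e^s$. For large $N$ and all $s\le0$,

$$\mathcal H'(s)=\mu_s(E)-\sum_{n\in\mathbb Z}\operatorname{Cov}_{\mu_s}(1_E,\phi\circ\sigma^n)\ge\mu_s(E)\Big(\frac\varepsilon{c_*}-o(1)\Big)>0 .$$

Keep $N$ fixed and let $s\to-\infty$. The inequality

$$P(\phi,G)\le P(\phi+s1_E,G')=h(\mu_s)+\mu_s(\phi)+s\mu_s(E)$$

forces $\mu_s(E)\to0$, so every limit point of $\mu_s$ is carried by $L(G)$. By upper semicontinuity, the same inequality shows that this limit point is $\mu_\phi^G$ and that the pressures converge to $P(\phi,G)$. Hence $\mathcal H(s)\to h(\mu_\phi^G)$, and (1) follows. ∎

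## 4. PROOF OF THEOREM B

We construct an increasing family of grammars whose pressure can be computed on the scale $1/M$.

A *block* is a directed graph with an entrance and an exit, possibly equal, such that every letter lies on a path from the entrance to the exit. A list of disjoint blocks defines a *chain*: for any two consecutive blocks, we add a transition from the exit of each to the entrance of the other. A chain with at least two blocks and a loop is a grammar.

For a block with matrix $B$, and $\lambda$ above its spectral radius, let $\tau_B(\lambda)$ be the (entrance, exit) entry of $(\lambda-B)^{-1}$. Suppose that positive numbers $y_B$ satisfy

$$y_B=\tau_B(\lambda)\sum_{B'\text{ next to }B}y_{B'}\quad\text{for every block }B.\tag{4}$$

On each block, take the exit column of $(\lambda-B)^{-1}$ multiplied by the sum in (4). This is a positive eigenvector of the chain, so $\lambda$ is its Perron root.

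If $\phi$ depends only on $x_0$, its pressure is the logarithm of the Perron root of $e^{\phi(a)}G(a,b)$. When $\phi$ has a constant value $\phi_B$ on each block, the same criterion holds with $\tau_B(\lambda e^{-\phi_B})$ in (4).

We use two kinds of blocks.

- A *clique* has $k$ letters and all $k^2$ transitions. Put $z(\lambda)=1/(\lambda(\lambda-k))$. Then $\tau=z(\lambda)$ if the entrance and exit differ, and $\tau=z(\lambda)+1/\lambda$ if they coincide.
- A *corridor* is a directed path from the entrance to the exit, possibly with loops and backward transitions. By Cramer's rule $\tau=1/\chi$, where $\chi$ is its characteristic polynomial. Each simple cycle uses exactly one loop or backward transition, so $\chi$ is easily found by expanding over families of disjoint cycles.

Take $k=k_N$, $\ell=\lfloor2N/5\rfloor$ and $m=N-2k-2\ell-1\sim N/5$. For fixed $c\in(0,3)$, let $G_c$ be the chain

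$$K_1,\ I_1,\ I_0,\ \{*\},\ I_2,\ K_2$$

with the following blocks.

- $K_1$ and $K_2$ are cliques. The entrance and exit coincide in $K_1$ and differ in $K_2$.
- $\{*\}$ is a single letter without a loop.
- $I_1$ and $I_2$ are corridors with $\ell$ letters, each with loops at three consecutive central letters. In $I_1$, $k$ backward transitions close cycles of length $m-1$. In $I_2$, one backward transition closes a cycle of length $m-2$. All these cycles pass through the three central letters, which is possible because $k=o(N)$.
- $I_0$ is a corridor with letters $1,\dots,m$ and backward transitions $2j\to2j-1$ for $1\le j\le\lfloor(3-c)k\rfloor$.

For $c'<c$ and large $N$ we have $G_c<G_{c'}$. The characteristic polynomials of the corridors satisfy

$$\chi_0=\lambda^m(1-\lambda^{-2})^{\lfloor(3-c)k\rfloor},\qquad\chi_2=\lambda^{\ell-3}(\lambda-1)^3-\lambda^{\ell-m+2},$$

$$\chi_1-\chi_2=\lambda^{\ell-m+1}(\lambda-k)=\lambda^{\ell-m}/z(\lambda).$$

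All three are positive on $[k,\infty)$, so the corridors have spectral radius below $k$.

On $(k,k+k^{-\ell}]$ we have $\chi_2=k^\ell(1-3/k+O(k^{-2}))$, and the function

$$Y(\lambda)=\chi_2(\lambda)-1/\lambda-z(\lambda)$$

goes from $-\infty$ to a positive value. Fix a zero $\lambda_*$ in this interval. It does not depend on $c$, and

$$\lambda_*-k\sim k^{-\ell-1},\qquad(\chi_1-\chi_2)(\lambda_*)=k^{-m-1}\big(k+3+o(1)\big).\tag{5}$$

Let $\epsilon=k^{-2\ell-m-3}=k^{-(N+2-2k)}\sim1/M$. Let $\phi_t(x)$ equal $t\epsilon$ if $x_0\in K_1$, and $0$ otherwise. Put $\Theta(y)=\frac12\big(y+\sqrt{y^2+4}\big)$.

**Lemma 4.** *For fixed $c\in(0,3)$ and $t\in\mathbb R$,*

$$\lim_{N\to\infty}\frac{P(\phi_t,G_c)-\log\lambda_*}\epsilon=\Theta(t-c).$$

**Proof.** Put $\lambda_1=\lambda e^{-t\epsilon}$ and

$$X=\chi_1(\lambda)-1/\lambda_1-z(\lambda_1),\qquad Z=\chi_0(\lambda)-1/\lambda .$$

Write $y_i$ for $y_{I_i}$. Eliminating the cliques and $\{*\}$ from (4) leaves

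$$Xy_1=y_0,\qquad Yy_2=y_0/\lambda,\qquad Zy_0=y_1+y_2/\lambda .$$

Eliminating $y_0$ gives $(\lambda ZX-\lambda)y_1=y_2$ and $(\lambda ZY-1/\lambda)y_2=y_1$. So for $\lambda,\lambda_1>k$ there is a positive solution whenever

$$(\lambda ZX-\lambda)(\lambda ZY-1/\lambda)=1,\quad\text{with both factors positive.}\tag{6}$$

Set $\lambda=\lambda_*e^{x\epsilon}$, with $x$ in a fixed compact interval. By (5), $\lambda,\lambda_1>k$, and $-\lambda z'(\lambda)\sim k^{2\ell+2}$ throughout this range. Hence

$$z(\lambda)=z(\lambda_*)-(x+o(1))k^{-m-1}.$$

The same holds for $z(\lambda_1)$ with $x-t$ in place of $x$. The other terms in $X$ and $Y$ differ from their values at $\lambda_*$ by $O(\ell k^\ell\epsilon)=o(k^{-m-1})$. Using (5), we find, uniformly in $x$,

$$Y=k^{-m-1}(x+o(1)),\qquad X=k^{-m-1}(k+3+x-t+o(1)),$$

$$\lambda Z=k^{m+1}\Big(1-\frac{3-c}k+O(k^{-2})\Big).$$

The two factors in (6) are therefore $x-t+c+o(1)$ and $x+o(1)$. The equation $x(x-t+c)=1$ has the simple root $\Theta(t-c)$, at which both factors are positive. By the intermediate value theorem, (6) holds for some $x=\Theta(t-c)+o(1)$. ∎

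The functions in Lemma 4 are convex in $t$, so their derivatives converge too. Since $h=P-t\,\partial_tP$,

$$\frac{h(\mu_{\phi_t}^{G_c})-\log\lambda_*}\epsilon\longrightarrow\Theta(t-c)-t\,\Theta'(t-c).\tag{7}$$

At $y=-2/\sqrt3$ we have $\Theta'=1/4$ and $\Theta''=3\sqrt3/32$. Choose $t\in(c_*,c_*+\varepsilon)$ such that $c=t+2/\sqrt3<3$. This is possible because $c_*+2/\sqrt3<2.7$. At this point, the derivative of the limit (7) with respect to $c$ is

$$t\,\Theta''-\Theta'=\frac14\Big(\frac t{c_*}-1\Big)>0 .$$

Fix $c'$ slightly below $c$. For large $N$, the grammar $G_{c'}$ is larger than $G_c$ and its Gibbs state has smaller entropy. Moreover $\operatorname{osc}\phi_t=t\epsilon\le(c_*+\varepsilon)/M$. ∎

## 5. PROOF OF THEOREM D

We show that a nearly Parry chain has at most two traps on the time scale $M$, and we bound the product of their escape rates. Both steps use the following inequality. For a nonzero vector $u\ge0$, put $s(u)=\sum_au(a)/\max u\ge1$.

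**Lemma 5.** *For $\rho\ge2$ there is a nonempty set $U$, with $|U|\ge s(u)-1$, on which*

$$u\ge\rho^{\,s(u)-|U|-1/(\rho-1)}\max u .$$

**Proof.** Normalize and order the coordinates so that $1=u_1\ge u_2\ge\cdots$. Write $\max_j\rho^ju_j=\rho^{n+y}$, with $n$ an integer and $0\le y<1$. By convexity $\rho^y\le1+y(\rho-1)$, so

$$s(u)\le n+\sum_{j>n}\rho^{n+y-j}=n+\frac{\rho^y}{\rho-1}\le n+y+\frac1{\rho-1}.$$

Take $U=\{1,\dots,j\}$, where $j$ attains the maximum. On $U$ we have $u\ge\rho^{n+y-j}$, as required. The bound on $|U|$ then follows from $u\le\max u$. ∎

Let $Q$ be nearly Parry. We always use Lemma 5 with $\rho=\max(\lambda,\sqrt N)$, and we call $U$ a *top set* of $u$. Note that $\lambda\le N$ and $\rho^{-1/(\rho-1)}=1-o(1)$.

The *weight* $\operatorname{wt}(\gamma)$ of a path is the product of $B(a,b)/\lambda$ over its transitions. A path from $a$ to $b$ has probability $\operatorname{wt}(\gamma)v(b)/v(a)$. A simple path of $d$ strong transitions has weight at least $(1-1/N)\rho^{-d}$.

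Let $(X_n)$ be the chain, and let $T_R=\min\{n\ge1:X_n\in R\}$. Fix a set $R$ of two or three letters. For $i\in R$, define the escape probability

$$p_i=p_i^R=\mathbb P_i(X_{T_R}\ne i).$$

Let $q_i(a)$ be the probability, starting from $a$, that the first letter of $R$ visited at a time $n\ge0$ is $i$. The sets $S_i=\{q_i>1/2\}$ are disjoint, and $S_i\cap R=\{i\}$. Let $\mathcal I_i$ be the event that the chain returns to $i$ without leaving $S_i$. The Markov property at the exit time gives

$$\mathbb P_i(\mathcal I_i^c)\le2p_i.\tag{8}$$

Let $u_i(a)$ be the total weight of the paths in $S_i$ from $i$ to $a$ which visit $i$ only at their start. Let $w_i(a)$ be the total weight of the paths in $S_i$ from $a$ to $i$ which visit $i$ only at their end. Both vectors equal $1$ at $i$ and vanish outside $S_i$.

For $a\in S_i$, the number $u_i(a)v(a)/v(i)$ is the expected number of visits to $a$ before the chain started at $i$ returns or leaves $S_i$. The number $w_i(a)v(i)/v(a)$ is the probability of reaching $i$ from $a$ within $S_i$. Consequently

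$$\ell_i^0:=\mathbb E_i[T_R;\mathcal I_i]\le\sum_au_i(a)w_i(a)\le\max u_i\,\max w_i\,\sqrt{s(u_i)s(w_i)}.\tag{9}$$

**Lemma 6.** *(a) If $p_i\le N^{-2}$, then $s(u_i)$ and $s(w_i)$ are at least $\lambda-2/N$.*

*(b) If $i\ne j$ and $\gamma$ is a simple path from $a\in S_i$ to $b\in S_j$, then*

$$p_i\ge u_i(a)\operatorname{wt}(\gamma)\,w_j(b)\,\frac{v(j)}{v(i)}.$$

**Proof.** (a) We have $u_iB=\lambda u_i$ on $S_i\setminus\{i\}$, and $(u_iB)(i)=\lambda\mathbb P_i(\mathcal I_i)$. Evaluate at a point where $u_i$ is largest. Since $B\le1$, (8) gives $s(u_i)\ge\lambda(1-2p_i)$. The argument for $w_i$ is the same, with $Bw_i$.

(b) Suppose that $\gamma$ reaches $i$ after a nontrivial initial segment $\gamma'$. Then $u_i(a)\operatorname{wt}(\gamma')$ is the total probability of distinct first return loops, so it is at most $1=u_i(i)$. We may therefore delete $\gamma'$ and assume that $\gamma$ does not visit $i$ at a positive time.

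Consider the events that the chain follows one of the paths counted by $u_i(a)$ and then follows $\gamma$. They are disjoint, because the time of the first exit from $S_i$ determines the length of the first part. Their total probability is $u_i(a)\operatorname{wt}(\gamma)v(b)/v(i)$, and none involves a return to $i$. From $b$, the chain reaches $j$ before $i$ with probability at least $w_j(b)v(j)/v(b)$. ∎

**Lemma 7.** *(a) If $|R|=3$, then $\max_ip_i\ge N^5/M$.*

*(b) If $R=\{1,2\}$ and $p_1,p_2\le N^{-2}$, then $p_1p_2\ge(1-o(1))\,\ell_1^0\ell_2^0/M^2$.*

**Proof.** Let $U_i,W_i\subset S_i$ be top sets of $u_i,w_i$.

(a) Label $R=\{1,2,3\}$ so that $v(1)$ is smallest. We may assume that all $p_i\le N^{-2}$. A shortest strong path from $U_1$ to $W_2\cup W_3$ has at most $N+1-|U_1|-|W_2|-|W_3|$ transitions. Say that it ends in $W_2$. Since $\max u_1,\max w_2\ge1$ and $|W_3|\ge s(w_3)-1$, Lemmas 5 and 6(b) give

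$$p_1\ge\tfrac12\,\rho^{\,s(u_1)+s(w_2)+s(w_3)-N-2}.$$

If $\rho=\sqrt N$, this is at least $\frac12N^{-N/2}$. If $\rho=\lambda\ge\sqrt N$, Lemma 6(a) shows that it is at least $\frac14\lambda^{3\lambda-N-2}\ge\lambda^\lambda/(4M)$. Both bounds exceed $N^5/M$.

(b) A shortest strong path from $U_1$ to $W_2$ has at most $N+1-|U_1|-|W_2|$ transitions. Hence

$$p_1\ge(1-o(1))\,\rho^{\,s(u_1)+s(w_2)-N-1}\max u_1\,\max w_2\,\frac{v(2)}{v(1)}.$$

Multiply this by the corresponding bound for $p_2$, and use (9). We obtain

$$\frac{p_1p_2}{\ell_1^0\ell_2^0}\ge(1-o(1))\,\rho^{-2N-2}\prod_{u=u_1,u_2,w_1,w_2}\frac{\rho^{s(u)}}{\sqrt{s(u)}}.$$

The function $\rho^s/\sqrt s$ increases on $[1,\infty)$. If $\rho=\sqrt N$, the right side exceeds $N^{-N-1}>M^{-2}$. If $\rho=\lambda$, Lemma 6(a) bounds it below by $(1-o(1))\lambda^{4\lambda-2N-4}\ge(1-o(1))M^{-2}$. ∎

**Lemma 8.** *Let $H=M/N^4$. There is a pair $R$ such that, for all $K\supset R$, $K'\subset K$ and $a\in\Lambda$,*

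$$\mathbb E_a[T_K;X_{T_K}\in K']\le H\,\mathbb P_a(X_{T_K}\in K').$$

**Proof.** For nonempty $R$, let $\det(R)>0$ be the determinant of $I-Q$ with the rows and columns in $R$ deleted. For $b\notin R$, let $\Gamma_R(b)$ be the expected number of visits to $b$ before $T_R$, starting from $b$. By Cramer's rule,

$$\frac1{p_b^{R\cup\{b\}}}=\Gamma_R(b)=\frac{\det(R\cup\{b\})}{\det(R)}.$$

Choose the pair $R$ with the largest determinant. Then, for each $b\notin R$, the largest of the three escape probabilities in $R\cup\{b\}$ is that of $b$. By Lemma 7(a), $\Gamma_R(b)\le M/N^5$.

Let $b\notin K$. By the Markov property, the expected number of visits to $b$ at times $1\le n<T_K$, counted on the event $X_{T_K}\in K'$, is

$$\mathbb P_a(T_{\{b\}}<T_K)\,\Gamma_K(b)\,\mathbb P_b(X_{T_K}\in K')\le\Gamma_R(b)\,\mathbb P_a(X_{T_K}\in K').$$

Sum over $b$, and add the contribution of time $0$. ∎

We now prove Theorem D. Let $R=\{1,2\}$ be the pair of Lemma 8. Put

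$$T=T_R,\qquad\ell_i=\mathbb E_iT\le H,\qquad\alpha_i=p_i/\ell_i,\qquad m_i=\pi(i)\ell_i .$$

Kac's formula states that $\pi(g)=\sum_{i\in R}\pi(i)\,\mathbb E_i\sum_{n<T}g(X_n)$ for every $g$. In particular $m_1+m_2=1$. Stationarity of the chain observed on $R$ gives $\pi(1)p_1=\pi(2)p_2$. Hence

$$m_1=\frac{\alpha_2}{\alpha_1+\alpha_2},\qquad\pi(i)p_i=m_i\alpha_i\le\alpha_1+\alpha_2 .$$

Applied to $q_1$, Kac's formula and Lemma 8 give

$$\begin{aligned}\pi(q_1)&=m_1-\pi(1)\mathbb E_1[T-1;X_T=2]+\pi(2)\mathbb E_2[T-1;X_T=1]\\&=m_1+O\big(H(\alpha_1+\alpha_2)\big).\end{aligned}\tag{10}$$

Let $0\le g\le1$, $f=Dg$ and $d=f(1)-f(2)$. By optional stopping,

$$f(a)=\mathbb E_af(X_T)+\mathbb E_a\sum_{n<T}\big(g(X_n)-\pi(g)\big).$$

For $a=1,2$ this reads $\alpha_1d=g_1-\pi(g)$ and $-\alpha_2d=g_2-\pi(g)$, with $g_1,g_2\in[0,1]$. Thus $|d|\le1/(\alpha_1+\alpha_2)$. For general $a$ it gives $f=f(2)+d\,q_1+O(H)$. Using $\pi(f)=0$ and (10), we get $f=d\,(q_1-m_1)+O(H)$. Therefore

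$$\|f\|_\infty\le\frac{\max(\alpha_1,\alpha_2)}{(\alpha_1+\alpha_2)^2}+O(H),\qquad\operatorname{osc}f\le\frac1{\alpha_1+\alpha_2}+O(H).\tag{11}$$

If $\alpha_1+\alpha_2\ge4/M$, both inequalities of the theorem follow, because $1/4<3\sqrt3/16$.

Otherwise $p_i=\alpha_i\ell_i\le4/N^4$. Apply Lemma 8 with $K=\{i\}\cup S_i^c$ up to the exit from $S_i$, and with $K=R$ afterwards. Together with (8), this gives

$$\ell_i-\ell_i^0=\mathbb E_i[T;\mathcal I_i^c]\le2H\,\mathbb P_i(\mathcal I_i^c)\le4H\alpha_i\ell_i=o(\ell_i).$$

Lemma 7(b) now yields $\sqrt{\alpha_1\alpha_2}\ge(1-o(1))/M$. With $y=\sqrt{\alpha_1/\alpha_2}$,

$$\frac{\alpha_1\sqrt{\alpha_1\alpha_2}}{(\alpha_1+\alpha_2)^2}=\frac{y^3}{(1+y^2)^2}\le\frac{3\sqrt3}{16},\qquad\frac{\sqrt{\alpha_1\alpha_2}}{\alpha_1+\alpha_2}\le\frac12,$$

and the same holds with the indices exchanged. Both inequalities follow from (11).

It remains to treat the eigenvalues. Take $B=G$, and let $g$ be a complex eigenvector of $Q$ for the eigenvalue $\lambda'/\lambda\ne1$. It is not constant, and $Dg=g/(1-\lambda'/\lambda)$. Apply the oscillation bound to the real part of $e^{it}g$ and take the supremum over $t$. This gives $|1-\lambda'/\lambda|\ge(2-o(1))/M$.

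Conversely, consider the chain made of a clique, a plain directed path with $N-2k$ letters, and a second clique. Take $k=k_N$, and give both cliques distinct entrances and exits. By (4), the Perron root solves $\lambda^{N-2k}=2z(\lambda)$, so $1-k/\lambda\sim2/M$. The vector equal to $1,0,-1$ on the three blocks is an eigenvector with eigenvalue $k$. ∎

## 6. PROOF OF THEOREM E

Since $\operatorname{osc}\phi\le2\|\phi\|_\infty$, with equality after adding a constant, the theorem follows from the next two lemmas. The first adapts the proof of Theorem D in Collet, Galves and Lopes 1995, replacing their periodic orbit by a subshift of well chosen entropy.

**Lemma 9.** *Let $N\ge2$. Every potential with $\operatorname{osc}\phi<\Delta_N$ is faithful. For every $c>\Delta_N$, some locally constant potential with values in $\{0,c\}$ is not faithful.*

**Proof.** The variational principle gives $h(\mu_\phi^{G'})\ge h_{\rm top}(G')-\operatorname{osc}\phi$, while $h(\mu_\phi^G)\le h_{\rm top}(G)$. This proves the first assertion.

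Let $G<G'$ attain $\Delta_N$, with topological entropies $0<h_0<h_1$. Fix a transition of $G'$ which is not in $G$. There are $e^{n(h_1+o(1))}$ closed paths of length $n$ in $G'$ which begin with it. For large $n$ we can select $K$ of them so that

$$h_1-c<\frac1n\log K<h_0 .$$

Their free concatenations generate a subshift $Y\subset L(G')$, disjoint from $L(G)$, with entropy $h_Y=\frac1n\log K$.

Let $Y_j$ be the union of the cylinders of length $j$ which meet $Y$, and let $\phi_j=c1_{Y_j}$. For large $j$ this potential vanishes on $L(G)$, so $h(\mu_{\phi_j}^G)=h_0$. The measures $\mu_j=\mu_{\phi_j}^{G'}$ satisfy $h(\mu_j)+c\mu_j(Y_j)\ge h_Y+c$. The closed sets $Y_j$ decrease to $Y$, so any limit point $\mu$ satisfies

$$h_Y+c\le h(\mu)+c\mu(Y)\le\mu(Y)(h_Y+c)+(1-\mu(Y))h_1 .$$

As $h_1<h_Y+c$, we have $\mu(Y)=1$. Hence $\limsup h(\mu_j)\le h_Y<h_0$, and (1) fails for large $j$. ∎

**Lemma 10.** *$\Delta_N\sim1/M_{2N}$.*

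**Proof.** For the lower bound it suffices to consider the addition of one transition $(a,b)$ to $G$. Give it the value $t\in[0,1]$. Let $\lambda$ be the Perron root of the resulting matrix, and let $u,w$ be its left and right eigenvectors, each with maximum $1$. Then $s(u),s(w)\ge\lambda$, and

$$\frac{d\log\lambda}{dt}=\frac{u(a)w(b)}{\lambda\langle u,w\rangle}\ge\frac{u(a)w(b)}{\lambda\sqrt{s(u)s(w)}}.$$

Take $\rho=\max(\lambda,\sqrt N)$ and a top set $U$ of $u$. There is a path in $G$ from $U$ to $a$ with at most $N-|U|$ transitions, and along each one $u$ drops by a factor of at most $\lambda$. So $u(a)\ge(1-o(1))\rho^{s(u)-N}$. Similarly $w(b)\ge(1-o(1))\rho^{s(w)-N}$.

If $\rho=\sqrt N$, the derivative exceeds $N^{-N-1}>1/M_{2N}$. If $\rho=\lambda$, it is at least $(1-o(1))\lambda^{2\lambda-2N-2}\ge(1-o(1))/M_{2N}$. Integration in $t$ gives the lower bound.

For the upper bound take $k=k_{2N}$ and $n=N-k$. Let $G$ be the chain made of a clique with distinct entrance and exit, and a plain directed path with $n$ letters. Obtain $G'$ by adding the transition from the end of the path to its beginning. By (4), the two Perron roots solve

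$$\lambda^n-z(\lambda)=0\qquad\text{and}\qquad\lambda^n-z(\lambda)=1 .$$

Both are $k+(1+o(1))k^{-n-1}$. Between them, the derivative of the left side with respect to $\log\lambda$ is asymptotic to $k^{2n+2}$. Hence

$$h_{\rm top}(G')-h_{\rm top}(G)\sim k^{-(2N+2-2k)}\sim1/M_{2N}.\qquad∎$$

## REFERENCES

Beltrán, J. and Landim, C. 2012. Tunneling and metastability of continuous time Markov chains II, the nonreversible case. *J. Stat. Phys.* 149.

Betz, V. and Le Roux, S. 2016. Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. *Stochastic Process. Appl.* 126; arXiv:1412.6979.

Bowen, R. 1975. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Lecture Notes in Mathematics 470, Springer.

Cassandro, M., Collet, P., Galves, A. and Galves, C. 1999. A statistical-physics approach to language acquisition and language change. *Physica A* 263, 427–437.

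Cioabă, S. M. and Gregory, D. A. 2007. Principal eigenvectors of irregular graphs. *Electron. J. Linear Algebra* 16.

Coles, S. and Pavlov, R. 2026. Spectral gaps and mixing rates of primitive matrices. arXiv:2611.10951.

Collet, P., Galves, A. and Lopes, A. 1995. Maximum likelihood and minimum entropy identification of grammars. arXiv:cmp-lg/9504010.

Deutsch, E. and Neumann, M. 1984. Derivatives of the Perron root at an essentially nonnegative matrix and the group inverse of an M-matrix. *J. Math. Anal. Appl.* 102.

Liu, L., Tait, M. and Wang, Y. 2026. Connected graphs with minimum adjacency spectral gap. arXiv:2609.37774.

Parry, W. and Pollicott, M. 1990. *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics.* Astérisque 187–188.

Tait, M. and Tobin, J. 2018. Characterizing graphs of maximum principal ratio. *Electron. J. Linear Algebra* 34.
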